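# Energy Efficiency of Unsourced Random Access with Binary Linear Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the common binary codebook in Gaussian unsourced random access can be made linear at no cost in energy. Let the number of users $K$ and the number of messages per user $M/K$ grow at a fixed spectral efficiency $R>0$ and a fixed per-user error probability $\epsilon\in(0,1)$. The best binary codebook then needs the Shannon energy for spectral efficiency $(1-\epsilon)R$. We prove that the best linear codebook needs at least the Shannon energy for $\kappa R$, where $\kappa=\epsilon/\ln\frac1{1-\epsilon}>1-\epsilon$, and at most that for $R$. The cost of linearity is therefore positive and unbounded in $R$, and it vanishes as $\epsilon\to0$. A second loss appears at high load. For error probability $o(1/R)$ and frame length $n\gg K^2\ln^2K$, we find the exact asymptotic minimal power of both binary and linear codebooks. Linear codebooks reach each level of this loss at one quarter of the power.

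## I. Introduction

In *unsourced random access* (URA) [1], $K$ users select words from one codebook of size $M$, and the receiver lists the transmitted messages. The figure of merit is the energy per bit needed for a given per-user probability of error (PUPE).

Bounds for the Gaussian channel were obtained in [1], [2]. Glebov, Rybin, Andreev and Frolov [3] asked whether binary signaling costs energy. Using Fano's "good region" method, they derived achievability bounds for i.i.d. Gaussian and i.i.d. binary codebooks and found them numerically almost equal. An i.i.d. codebook with $2^{100}$ words cannot be stored, and the usual remedy for a single user is a linear code.

For several users, the effect of linearity has been studied mainly with $K$ fixed. On the noiseless two-user adder channel, a shared linear code is limited to rate $1/2$ per user instead of $3/4$ [4], [5]; see also [6, Sec. 5.5]. Rate regions for codes with a common generator matrix are given in [7], [8]. These results leave open the regime of [3], where users are many and each has very low power per symbol.

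We ask whether the conclusion of [3] survives when the codebook is linear. We identify two separate losses.

* **Fixed PUPE.** Let $K$ and $M/K$ grow at a fixed positive spectral efficiency. Then linear codebooks need strictly more energy than binary ones for every $\epsilon\in(0,1)$, although binary codebooks are as good as real ones (Theorem 1). The cause is symmetry: a linear code cannot give up a prescribed part of its messages.
* **High load.** Sums of codewords of a linear code obey congruences modulo powers of two, which gives a finite-length converse (Theorem 2). For PUPE $o(1/R)$ and $n\gg K^2\ln^2K$, it is asymptotically tight, and we obtain the exact minimal power (Theorem 3). For the frame length, payload and PUPE of [3], no linear code serves 1620 users at any power, whereas a binary code serves 2000.

To our knowledge, neither the separation in Theorem 1 nor the thresholds in Theorem 3 were known. Linearity here refers to the whole map from messages to signals. A scheme with message-dependent interleaving or spreading need not be linear in this sense.

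Several tools are borrowed. The good region follows [3], and the partition of error events by rank is from [8]. The use of reverse hypercontractivity in converses is due to [9]. The symmetry step is an entropy form of the Bollobás–Thomason threshold argument [10]. We also use the Ozarow–Wyner bound [11], Walsh–Hadamard hashing [12], and a 2-adic expansion familiar from divisible codes [13].

Section II gives the model, Section III the bounds, and Section IV numerical consequences and open questions.

*Notation.* Information is measured in nats unless bits are specified. We write $H$, $h$ and $h_b$ for discrete, differential and binary entropy. The variable $Z$ is standard normal with density $\varphi$, and $[n]=\{1,\dots,n\}$. Limits are taken as $K\to\infty$.

## II. System model

The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_2^k$, and $M=2^k$. All users apply one encoder $f:\mathbb F_2^k\to\mathbb R^n$ with $\|f(w)\|^2\le nP$. The receiver observes
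$$\mathbf y=\sum_{i=1}^K f(W_i)+\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n),$$
and outputs a list $\hat{\mathcal S}$ of at most $K$ messages. Decoders may be randomized. The PUPE is $P_e=\Pr[W_i\notin\hat{\mathcal S}]$, which does not depend on $i$. Put
$$L=\ln\frac MK,\qquad R=\frac{KL}{n}.$$
We call $R$ the spectral efficiency. Since $E_b/N_0=nP/(2k)$, ratios of powers are ratios of energies per bit.

**Definition 1.** A codebook is *binary* if all its entries are $\pm\sqrt P$. In the ensemble $\mathcal B(M,n,P)$ of [3], the signs are independent and uniform.

**Definition 2.** A codebook is *linear* if $f(w)_j=\sqrt P(-1)^{\langle w,g_j\rangle}$ for some $g_1,\dots,g_n\in\mathbb F_2^k$. In the ensemble $\mathcal L(M,n,P)$, the $g_j$ are independent and uniform.

Cosets of linear codes are also covered, since the receiver can undo a common sign pattern. Let $P_{\rm any}(\epsilon)\le P_{\rm bin}(\epsilon)\le P_{\rm lin}(\epsilon)$ be the infimal powers at which arbitrary, binary and linear codebooks attain $P_e\le\epsilon$.

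## III. Converse and achievability bounds

We begin with the notation and lemmas shared by the proofs. For $x>0$, let
$$\vartheta_x(z)=2\sqrt x\sum_{m\in\mathbb Z}\varphi(z+2m\sqrt x)=\sum_{m\in\mathbb Z}e^{-\pi^2m^2/(2x)}\cos\frac{\pi mz}{\sqrt x},\tag{1}$$
where the second form is Poisson summation. Define
$$D(x)=\mathbb E\ln\vartheta_x(Z),\qquad \Psi(x)=xe^{-2D(x)},\qquad C_d(P)=\tfrac12\ln(1+KP)-D(4^dP).$$
Thus $D(x)\ge0$ is the divergence of $Z\bmod 2\sqrt x$ from the uniform law, which is the capacity of the mod-lattice channel [14]. As $x\to0$, (1) gives $\vartheta_x\to1$ uniformly and $D(x)\sim e^{-\pi^2/x}$.

**Lemma 1** (Reverse hypercontractivity, [15]). *Let $\mathbf z_1,\mathbf z_2$ be independent standard normal vectors, $0<\rho<1$, and $F:\mathbb R^n\to[0,1]$ measurable. Then*
$$\mathbb E_{\mathbf z_1}\ln\mathbb E_{\mathbf z_2}F\big(\rho\mathbf z_1+\sqrt{1-\rho^2}\,\mathbf z_2\big)\ \ge\ \frac{\ln\mathbb E\big[F(\mathbf z_1)^{1-\rho^2}\big]}{1-\rho^2}\ \ge\ \frac{\ln\mathbb EF(\mathbf z_1)}{1-\rho^2}.$$

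**Lemma 2.** *The function $\Psi$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,\pi e/2)$. Consequently, for every $P$,*
$$C_d(P)\le\tfrac12\ln\Big(1+\frac{\pi eK}{2\cdot4^d}\Big).\tag{2}$$

*Proof.* Put $s=1/x$, so that $D$ is the divergence of $\sqrt sZ\bmod2$ from the uniform law. The heat equation on the circle gives $dD/ds=-J/2$, where $J$ is the Fisher information of that variable. Its score is $\mathbb E[-Z/\sqrt s\mid\sqrt sZ\bmod2]$, so $J<1/s$. Hence $D'(x)<1/(2x)$ and $\Psi'>0$.

Also, $\Psi(x)\le x$, and $\Psi(x)=\frac14e^{2h(Z\bmod2\sqrt x)}\to\pi e/2$ as $x\to\infty$. Finally, (2) follows from $e^{-2D(x)}\le\min\{1,\pi e/(2x)\}$. ∎

In the next two lemmas, $d=0$ corresponds to $\mathcal B$ and $d=1$ to $\mathcal L$. Let $\mathfrak F_0$ be the family of coordinate subspaces of $\mathbb F_2^K$, and $\mathfrak F_1$ the family of all subspaces. For $\mathbf b$ uniform on $\mathbb F_2^K$, put
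$$T(\mathbf b)=\sum_i(-1)^{b_i},\qquad Y=\sqrt P\,T(\mathbf b)+Z,\qquad I(\mathcal V)=I(\mathbf b;Y\mid\mathbf b+\mathcal V).$$
The following lemma says that, among all parities of the users' bits that could be revealed, only the total parity does extra harm.

**Lemma 3.** *Let $d\in\{0,1\}$ and let $P$ be bounded. Uniformly over $\mathcal V\in\mathfrak F_d$ of dimension $r\ge K^{2/3}$,*
$$I(\mathcal V)\ge\tfrac12\ln(1+rP)-D(4^dP)-o(1).$$

*Proof. Step 1: no noise.* We find a subspace $\mathcal V'\subseteq\mathcal V$ whose support has size $\ell\ge r-1-\sqrt K$ and which has the following properties. The sum $T'$ of $(-1)^{b_i}$ over the support is determined modulo $2^{d+1}$ by the coset $\mathcal C=\mathbf b+\mathcal V'$, and
$$H(T'\mid\mathcal C)\ge\tfrac12\ln(2\pi e\ell)-(d+1)\ln2-o(1).\tag{3}$$
For $d=0$, take $\mathcal V'=\mathcal V$. Then (3) is the usual formula for the binomial entropy.

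For $d=1$, start from the even-weight subcode of $\mathcal V$. While more than $\sqrt K$ coordinates equal one and the same nonzero functional on the current subspace, pass to the kernel of that functional. Each step removes more than $\sqrt K$ coordinates from the support. The final subspace $\mathcal V'$ therefore has dimension $r'\ge r-1-\sqrt K$, and $\ell\ge r'$. Its weights are even, so $\mathcal C$ determines $T'\bmod4$.

Let $\mathbf v$ be uniform on $\mathcal V'$ and independent of $\mathbf b$, and let $\omega$ be its weight. Given $\mathbf v$, write $T'=T_0+T_1$, where $T_1$ collects the coordinates with $v_i=1$. These are independent sums of $\ell-\omega$ and $\omega$ signs. Adding $\mathbf v$ to $\mathbf b$ preserves $T'$ exactly when $T_1=0$. Let $p(\cdot\mid\mathcal C)$ be the conditional law of $T'$. Since $\mathbb ET'^2=\ell$, Jensen's inequality gives
$$H(T'\mid\mathcal C)\ge\tfrac12-\ln\mathbb E\big[p(T'\mid\mathcal C)e^{T'^2/(2\ell)}\big]=\tfrac12-\ln\mathbb E\big[\mathbf 1\{T_1=0\}e^{T_0^2/(2\ell)}\big].\tag{4}$$
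Given $\omega$, the last expectation is at most $\ell+1$, because $\Pr[T_0=a]\le e^{-a^2/(2\ell)}$. For $\omega>0$ it is also at most
$$\sqrt{\frac2{\pi\omega}}\cdot\sqrt{\frac\ell\omega}=\frac4{\sqrt{2\pi\ell}}\cdot\frac\ell{2\omega},$$
where we used $\mathbb Ee^{T_0^2/(2\ell)}=\mathbb E\cosh^{\ell-\omega}(Z/\sqrt\ell)\le\sqrt{\ell/\omega}$.

Distinct nonzero functionals of $\mathbf v$ are pairwise independent. Hence $\mathbb E\omega=\ell/2$ and $\operatorname{Var}\omega\le\ell\sqrt K/4$. Restricting $\mathbf v$ to an information set gives $\Pr[\omega<r'/4]\le e^{-r'/8}$. For fixed $\eta\in(0,1)$, Chebyshev's inequality gives
$$\mathbb E\Big[\frac\ell{2\omega}\mathbf 1\{\omega\ge r'/4\}\Big]\le\frac1{1-\eta}+\frac{2\ell}{r'}\cdot\frac{\sqrt K}{\eta^2\ell}=\frac1{1-\eta}+o(1).$$
So the expectation in (4) is at most $(4+o(1))/\sqrt{2\pi\ell}$, which proves (3).

*Step 2: noise.* Let $Y'=\sqrt PT'+Z$. Conditioning on a finer coset reduces the entropy of $Y$, so $I(\mathcal V)\ge I(T';Y'\mid\mathcal C)$. Put
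$$\beta=\frac{\ell P}{1+\ell P},\qquad x=4^d\Big(P+\frac1\ell\Big),\qquad N=\frac{\sqrt PT'-\beta Y'}{\sqrt\beta}=\sqrt{1-\beta}\,\frac{T'}{\sqrt\ell}-\sqrt\beta Z.$$
Then $\mathbb EN^2=1$. Given $(Y',\mathcal C)$, the variable $N$ lies in a known translate of $2\sqrt x\,\mathbb Z$. Cross-entropy with the law proportional to $\varphi$ on that translate yields
$$H(T'\mid Y',\mathcal C)\le\tfrac12\ln(2\pi e)-\ln(2\sqrt x)+\mathbb E\ln\vartheta_x(N).$$
Subtracting this from (3) gives $I(\mathcal V)\ge\frac12\ln(1+\ell P)-\mathbb E\ln\vartheta_x(N)-o(1)$.

It remains to show that $\mathbb E\ln\vartheta_x(N)-D(4^dP)\to0$. Pass to a subsequence on which $P$ converges. If the limit is zero, both terms vanish. Otherwise $N+Z\to0$ in probability and $x-4^dP\to0$, and bounded convergence applies. ∎

Call $K$ messages *admissible* if they are distinct (for $d=0$) or linearly independent (for $d=1$).

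**Lemma 4.** *Fix $d\in\{0,1\}$ and $\delta,\eta>0$. Suppose that $P$ is bounded, $\delta\le R\le C_d(P)-\delta$, and $K^{1+d}\ln^2K=o(n)$. Then some decoder misses fewer than $\eta K/R$ messages with probability $1-o(1/K)$ over the ensemble and the noise, uniformly over admissible transmitted sets.*

*Proof.* The hypotheses give $KP\ge2R$, $R=O(\ln K)$, and $R':=K\ln M/n=R+o(1)$. For an admissible set, let $\mathbf b_j\in\mathbb F_2^K$ collect its code bits at position $j$. These vectors are independent and uniform. Define
$$\imath_{\mathcal V}(\mathbf b,y)=\ln\frac{\varphi(y-\sqrt PT(\mathbf b))}{|\mathcal V|^{-1}\sum_{\mathbf v\in\mathcal V}\varphi(y-\sqrt PT(\mathbf b+\mathbf v))}.$$
An admissible set is *good* if
$$\sum_j\imath_{\mathcal V}(\mathbf b_j,y_j)\ge n(I(\mathcal V)-\gamma)\quad\text{for all }\mathcal V\in\mathfrak F_d,$$
where the constant $\gamma>0$ is chosen below. The decoder outputs the good set whose codeword sum is closest to $\mathbf y$.

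*The transmitted set $\mathcal S$.* Here $\mathbb E\imath_{\mathcal V}=I(\mathcal V)$ and $\mathbb Ee^{-\imath_{\mathcal V}}=1$. Moreover, $\mathbb Ee^{\imath_{\mathcal V}}\le\mathbb E[1/p(T\mid\mathbf b+\mathcal V)]\le K+1$. Thus $\imath_{\mathcal V}$ has subexponential norm $O(\ln K)$. By Bernstein's inequality, each condition fails with probability at most $2e^{-c_0n\gamma^2/\ln^2K}$, with $c_0>0$ absolute. Since $|\mathfrak F_d|\le2^{K^{1+d}}$, the set $\mathcal S$ is good with probability $1-o(1/K)$.

*Competitors.* Let $\mathcal S'$ be admissible with $t=|\mathcal S\setminus\mathcal S'|\ge\eta K/R$. Its *rank* is $r=t$ for $d=0$, and $r=\dim\operatorname{span}(\mathcal S\cup\mathcal S')-K$ for $d=1$. There are at most $8^{K^{1+d}}M^r$ competitors of rank $r$. For $d=1$, this follows by choosing $r$ messages freely and the rest in a space of dimension at most $2K$. We use two bounds.

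First, given the bits of $\mathcal S$, the vectors $\mathbf b'_j$ of $\mathcal S'$ are independent and uniform on cosets of one $r$-dimensional space $\mathcal V\in\mathfrak F_d$. For $d=1$, this space is the image of $\mathcal S^\perp$ under $g\mapsto(\langle w,g\rangle)_{w\in\mathcal S'}$. Hence $\mathbb E\exp\sum_j\imath_{\mathcal V}(\mathbf b_j',y_j)=1$, and
$$\Pr[\mathcal S'\text{ is good}]\le e^{-n(I(\mathcal V)-\gamma)}.\tag{5}$$

Second, $\Delta=T(\mathbf b_j)-T(\mathbf b'_j)$ is the difference of two uncorrelated sums, each of $t$ independent signs. Thus $\mathbb E\Delta^2=2t$ and $\mathbb E\Delta^4\le48t^2$. The Paley–Zygmund inequality gives $\Pr[\Delta^2\ge t]\ge1/48$. As $tP\ge2\eta$, there is $a=a(\eta)>0$ with
$$\Pr[\mathcal S'\text{ is at least as close to }\mathbf y\text{ as }\mathcal S]\le\big(\mathbb Ee^{-P\Delta^2/8}\big)^n\le e^{-2an}.\tag{6}$$

By (6), the ranks $r\le an/\ln M$ contribute at most $e^{-an+o(n)}$ to the union bound. For a larger rank, $\xi=r/K$ lies in $[\xi_0,1]$ with $\xi_0=a/R'$, so $r\ge K^{2/3}$ for large $K$. By (5) and Lemma 3, this rank contributes at most $e^{-n(\psi(\xi)-\gamma-o(1))}$, where
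$$\psi(\xi)=\tfrac12\ln(1+\xi KP)-D(4^dP)-\xi R'.$$
This function is concave, and $\psi(1)\ge\delta-o(1)$. On a subsequence with $KP\to\infty$, we have $\xi_0KP\to\infty$ and $\xi_0R'=a$, so $\psi(\xi_0)\to\infty$. On a subsequence with $KP$ bounded, $D(4^dP)\to0$ and $\xi_0$ is bounded away from zero, and concavity gives $\psi(\xi_0)\ge\xi_0\delta-o(1)$. We can therefore fix $\gamma>0$ such that eventually $\psi\ge2\gamma$ on $[\xi_0,1]$. ∎

### A. Fixed error probability

Let $\Gamma(R)=(e^{2R}-1)/(2R)$ denote the Shannon energy per nat, in units of $N_0$. It is strictly increasing.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Let $K\to\infty$, $M/K\to\infty$ and $R\to R_*\in(0,\infty)$. Then*
$$\lim\frac{nP_{\rm any}(\epsilon)}{2L}=\lim\frac{nP_{\rm bin}(\epsilon)}{2L}=\Gamma\big((1-\epsilon)R_*\big),$$
*whereas*
$$\Gamma(\kappa R_*)\le\liminf\frac{nP_{\rm lin}(\epsilon)}{2L}\le\limsup\frac{nP_{\rm lin}(\epsilon)}{2L}\le\Gamma(R_*),$$
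*where*
$$\kappa=\int_0^1(1-\epsilon)^\xi\,d\xi=\frac{\epsilon}{\ln\frac1{1-\epsilon}}>1-\epsilon.$$

*Proof of the lower bounds.* Note that $nP/(2L)=KP/(2R)$ and $K/n\to0$. Consider codes with $P_e\le\epsilon$ along a subsequence on which $KP\to s<\infty$. Fix $\rho\in(0,1)$ and $0<\eta<(1-\epsilon)/2$. Reveal the messages one at a time, and define
$$u_t=\Pr[W_t\in\hat{\mathcal S}\mid W_1,\dots,W_t],\qquad\mathcal A=\{t:u_t\ge\eta\},\qquad\alpha=\mathbb E|\mathcal A|/K.$$
We show that $\mathcal A$ is large, and that its users must carry their information with their own energy.

*Step 1: the size of $\mathcal A$.* For any code, $\mathbb Eu_t\ge1-\epsilon$, so $\alpha\ge1-\epsilon-\eta$.

For a linear code, we symmetrize the decoder before defining $u_t$. It draws $v$ uniformly from $\mathbb F_2^k$, multiplies $y_j$ by $(-1)^{\langle v,g_j\rangle}$, decodes, and adds $v$ to every listed message. The multiplication amounts to shifting all messages by $v$. Hence
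$$\Pr[W_t\in\hat{\mathcal S}\mid W_t=w]=1-P_e\quad\text{for every }w.$$

Condition on $W_t=w$, and let $Q$ be the law of the other $K-1$ messages given $w\in\hat{\mathcal S}$. It is exchangeable, and its density with respect to the uniform law is at most $1/(1-\epsilon)$. For an exchangeable law, the entropy per coordinate of the first $j$ coordinates is nonincreasing in $j$ (Han's inequality). So the marginal of $Q$ on $W_1,\dots,W_{t-1}$ has divergence at most $\frac{t-1}{K-1}\ln\frac1{1-\epsilon}$ from the uniform law.

This marginal has density $u_t/(1-P_e)$. It therefore gives the event $\{u_t<\eta\}$ mass at most $\eta'=\eta/(1-\epsilon)$. Data processing yields
$$(1-\eta')\ln\frac1{\Pr[t\in\mathcal A\mid W_t=w]}-h_b(\eta')\le\frac{t-1}{K-1}\ln\frac1{1-\epsilon}.$$
Solving for the probability and averaging over $w$ and $t$ gives $\liminf\alpha\ge\kappa_\eta$, where $\kappa_\eta\to\kappa$ as $\eta\to0$.

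*Step 2: the information of $\mathcal A$.* Let $\Omega=(\mathcal A,(W_t)_{t\notin\mathcal A})$ and $\mathbf y'=\sum_if(W_i)+\rho\mathbf z_1$. Since $\Omega$ is a function of $W^K=(W_1,\dots,W_K)$,
$$H(W^K\mid\Omega)=K\ln M-H(\Omega)\ge\alpha K\ln M-K\ln2.$$

Given $W_{t+1},\dots,W_K$, form $\mathbf y'_t=\sum_{i\le t}f(W_i)+\rho\mathbf z_1$. Add $K-t$ fresh random codewords and fresh noise $\sqrt{1-\rho^2}\,\mathbf z_2$, and run the decoder. Let $F_t(w,\mathbf y'_t)$ be the probability that it lists $w$. Then $F_t(\cdot,\mathbf y_t')/K$ is a subprobability distribution. Given $W^K$, the mean of $F_t(W_t,\mathbf y'_t)$ is $u_t$. For $t\in\mathcal A$, Lemma 1 therefore gives
$$\mathbb E\big[-\ln F_t(W_t,\mathbf y_t')\mid W^K\big]\le\frac{\ln(1/\eta)}{1-\rho^2}.$$
For $t\notin\mathcal A$, the message $W_t$ is part of $\Omega$. The chain rule in the order $t=K,\dots,1$ and the cross-entropy bound now give $H(W^K\mid\mathbf y',\Omega)\le\alpha K\ln K+O(K)$. Therefore
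$$I(W^K;\mathbf y'\mid\Omega)\ge\alpha nR-o(n).\tag{7}$$

*Step 3: the energy of $\mathcal A$.* Let $\mathbf\Sigma=\mathbb E[f(W_1)f(W_1)^T]/P$, $c=\sqrt{n/K}$, and $\mathbf\Lambda=\mathbf I_n+\mathbf\Sigma/c$. Put $\mathbf x_t=\mathbf\Lambda^{-1/2}f(W_t)/\sqrt P$. Then
$$\ln\det\mathbf\Lambda\le n/c,\qquad\|\mathbf x_t\|^2\le n,\qquad\mathbb E\,\mathbf x_t\mathbf x_t^T\preceq c\,\mathbf I_n.$$
Let $\mathbf s_t=\sum_{i\in\mathcal A,\,i\le t}\mathbf x_i$ and $m_t=\mathbb E\|\mathbf s_t\|^2$. The vector $\mathbf s_{t-1}$ depends only on $W_1,\dots,W_{t-1}$, so $\mathbb E\langle\mathbf s_{t-1},\mathbf x_t\rangle^2\le cm_{t-1}$. It follows that
$$m_t\le m_{t-1}+n\Pr[t\in\mathcal A]+2\sqrt{cm_{t-1}}.$$
For $m=\max_tm_t$, summing gives $m\le\alpha Kn+2K\sqrt{cm}$. Thus $\sqrt m\le\sqrt{\alpha Kn}+2K\sqrt c$, that is, $m\le(\alpha+o(1))Kn$.

Given $\Omega$, we can subtract the codewords outside $\mathcal A$ from $\mathbf y'$. Multiply the result by $\mathbf\Lambda^{-1/2}$ and apply the Gaussian maximum-entropy bound:
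$$I(W^K;\mathbf y'\mid\Omega)\le\frac n{2c}+\frac n2\ln\Big(1+\frac{Pm}{n\rho^2}\Big).\tag{8}$$

Along a subsequence with $\alpha\to\alpha_*$, (7) and (8) give $\alpha_*R_*\le\frac12\ln(1+\alpha_*s/\rho^2)$. Equivalently, $s/(2R_*)\ge\rho^2\Gamma(\alpha_*R_*)$. Apply Step 1 and let $\eta\to0$ and $\rho\to1$.

*Proof of the upper bounds.* Fix $\theta\in(0,1]$ and $s$ with $\theta R_*<\frac12\ln(1+\theta s)$, and set $P=s/K$. We construct binary codes with $\limsup P_e\le1-\theta$, which are linear when $\theta=1$. Taking $\theta\downarrow1-\epsilon$ and $\theta=1$ then proves the two upper bounds.

Choose $B=2^q\to\infty$ such that $\lambda=K/B\to\infty$ and $\lambda\le\sqrt L$. Split each message as $(w',w'')$ with $w'\in\mathbb F_2^q$. Put $n'=\lfloor n/B\rfloor\sim\lambda L/R_*$. Take the linear code with columns $(v,g_j)$, where $v\in\mathbb F_2^q$ and $j\in[n']$, padded with zero columns.

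An orthonormal Walsh–Hadamard transform over $v$ splits the channel into $B$ slots indexed by $w'$. In each slot, the users send $w''$ with the linear code $(g_j)$, which has $\lambda e^L$ messages and power $BP=s/\lambda\to0$. Set the first $\lceil n'/\sqrt L\rceil$ vectors $g_j$ to zero and draw the others uniformly. The zero positions measure the number of users in a slot with noise variance $O(L^{-1/2})$. Rounding recovers that number with probability $1-o(1)$.

Keep $\lceil\theta\lambda e^L\rceil$ values of $w''$, and encode every message with any other value of $w''$ as the zero message. For $\theta=1$ this changes nothing.

With probability $1-o(1)$, a given nonzero slot has $K'\in[\theta\lambda-\lambda^{2/3},\theta\lambda+\lambda^{2/3}]$ users. Their messages are linearly dependent with probability at most $2^{K'}/(\theta\lambda e^L)\to0$. For every such $K'$, the spectral efficiency of the slot tends to $\theta R_*$, its value of $C_1$ tends to $\frac12\ln(1+\theta s)$, and $K'^2\ln^2K'=o(n')$. So Lemma 4 applies with $d=1$, uniformly in $K'$.

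Decode each nonzero slot whose estimated number of users lies in this interval. On average, at least $(\theta-O(\eta)-o(1))K$ users are recovered. The combined list exceeds size $K$ by at most $B\lambda^{2/3}=o(K)$, and we delete the excess. As $\eta$ is arbitrary, the best choice of $(g_j)$ has $\limsup P_e\le1-\theta$. ∎

**Remark 1.** The lower bound $\Gamma(\kappa R_*)$ uses linearity only to symmetrize the decoder. It holds whenever a finite group acts transitively on the messages and orthogonally on $\mathbb R^n$, compatibly with $f$. The construction shows that a small change removes the loss: use a linear code, and redirect about an $\epsilon$ fraction of the messages to one codeword.

### B. High load

**Theorem 2.** *For an integer $d\ge0$, let $\nu_d=\sum_{a=1}^d(d+1-a)\binom ka$. For all $n,k,K,P$, every linear code satisfies*
$$(1-P_e)R-\frac Knh_b(P_e)\le C_d(P)+\frac{\nu_d\ln2}n+\ln\vartheta_{4^d/K}(0).$$
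*Every binary code satisfies this inequality with $d=0$.*

*Proof.* Independence of the messages and Fano's inequality for lists give
$$I(W^K;\mathbf y)\ge KI(W_1;\mathbf y)\ge K\big[(1-P_e)L-h_b(P_e)\big].$$

Write $y_j=\sqrt PT_j+z_j$. For a linear code, expanding $(-1)^{\langle w,g\rangle}=\prod_{l\in\operatorname{supp}g}(1-2w_l)$ gives
$$T_j=\sum_{\mathcal J\subseteq\operatorname{supp}g_j}(-2)^{|\mathcal J|}N_{\mathcal J},\qquad N_{\mathcal J}=\#\{i:\mathcal J\subseteq\operatorname{supp}W_i\}.$$
Let $U$ list the residues $N_{\mathcal J}\bmod2^{d+1-|\mathcal J|}$ for $1\le|\mathcal J|\le d$. It takes at most $2^{\nu_d}$ values and determines every $T_j$ modulo $2^{d+1}$. For $d=0$, this holds for any binary code with $U$ constant, since $T_j\equiv K\pmod2$. Hence
$$I(W^K;\mathbf y)\le\nu_d\ln2+\sum_jI(T_j;y_j\mid U).$$

Put $x=4^dP$, so that $\sqrt PT_j\in a_j(U)+2\sqrt x\,\mathbb Z$ for some function $a_j$. Let $\phi_j$ be the normal density with mean $\mathbb Ey_j$ and variance $1+KP\ge\operatorname{Var}y_j$. Take the auxiliary output density proportional to $\phi_j(y)\vartheta_x(y-a_j(U))$. By (1), its normalizing integral is at most
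$$\sum_me^{-\pi^2m^2KP/(2x)}=\vartheta_{4^d/K}(0).$$
Periodicity gives $\vartheta_x(y_j-a_j(U))=\vartheta_x(z_j)$. Therefore
$$I(T_j;y_j\mid U)\le\mathbb E\ln\frac{\varphi(z_j)\,\vartheta_{4^d/K}(0)}{\phi_j(y_j)\,\vartheta_x(z_j)}\le C_d(P)+\ln\vartheta_{4^d/K}(0).\qquad∎$$

Call a sequence of codes *reliable* if $RP_e\to0$, so that the payload lost per channel use vanishes. Let $P_{\rm Sh}=(e^{2R}-1)/K$ be the power at which the Gaussian sum capacity equals $R$.

**Theorem 3.** *Set $d=0$ for binary codes and $d=1$ for linear codes. Suppose that $K\to\infty$, $\liminf R>0$, $K^{1+d}\ln^2K=o(n)$, and $P_{\rm Sh}\to p\in[0,\infty)$.*

1. *If $4^dp<\pi e/2$, put*
$$P^*=\frac{\Psi^{-1}(4^dp)}{4^dp}\,P_{\rm Sh},$$
*with the fraction read as $1$ when $p=0$. For every $\delta\in(0,1)$, reliable codes exist at power $(1+\delta)P^*$ and do not exist at power $(1-\delta)P^*$.*
2. *If $4^dp>\pi e/2$, reliable codes do not exist at any power.*

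*Proof.* We have $R=O(\ln K)$, $K/n\to0$, $\nu_1/n=k/n\to0$, and $\vartheta_{4^d/K}(0)\to1$. By Theorem 2, reliable codes satisfy $R\le C_d(P)+o(1)$. Together with (2), this proves part 2.

Conversely, let $P$ be bounded with $\liminf(C_d(P)-R)>0$. The messages are inadmissible with probability at most $K^2/M$ for $d=0$ and $2^K/M$ for $d=1$. This is $o(1/K)$, since $\ln M\ge nR/K\gg K^d\ln^2K$. By Lemma 4, the best code has $\limsup RP_e\le\eta$ for every $\eta>0$, so it is reliable.

It remains to evaluate $C_d(P)-R$ at $P=(1\pm\delta)P^*$:
$$C_d(P)-R=\begin{cases}\frac12\ln\dfrac{\Psi(4^dP)}{4^dp}+o(1),&p>0,\\[2mm]\frac12\ln\big(1\pm\delta(1-e^{-2R})\big)+o(1),&p=0.\end{cases}$$
In both cases it has the sign $\pm$ and is bounded away from zero. For $p>0$, this follows from Lemma 2. ∎

## IV. Numerical results

For $\epsilon=0.05$, we have $\kappa\approx0.9748$. Theorem 1 places the asymptotic gap between the best linear and the best binary codebook in the following intervals.

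| Spectral efficiency (bits per channel use) | 1 | 3 | 6 |
|---|---|---|---|
| Gap at least (dB) | 0.09 | 0.34 | 0.78 |
| Gap at most (dB) | 0.19 | 0.70 | 1.59 |

For large $R$, the lower bound grows by about $0.15$ dB per bit.

Now take the parameters of [3]: $n=30000$, $k=100$ and $\epsilon=0.05$. At 250 users, the bounds of [3] have $P<0.01$. The term $D(P)\approx e^{-\pi^2/P}$ is then negligible, which agrees with the coincidence observed there. At higher load, linear and nonlinear binary codes separate at this finite length.

*Linear codes.* Use Theorem 2 and (2) with $d=2$, for which $\nu_2=5150$. In bits, a necessary condition is
$$K\big[0.95(100-\log_2K)-0.2864\big]\le5150+15000\log_2\Big(1+\frac{\pi eK}{32}\Big)+30000\log_2\vartheta_{16/K}(0).$$
At $K=1620$, the left side exceeds $137000$ and the right side is below $136600$. The difference increases on $1620\le K\le2000$. No linear code attains $P_e\le0.05$ in this range, whatever its power.

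*Binary codes.* Take $\mathcal B(M,n,8)$, which corresponds to $E_b/N_0\approx30.8$ dB, and $K=2000$. For a competitor with $t$ false messages, $\Delta$ is a sum of $2t$ independent signs. Thus
$$\mathbb Ee^{-P\Delta^2/8}\le(\pi t)^{-1/2}\sum_me^{-4m^2}\le1.037\,(\pi t)^{-1/2}.$$
The binary logarithm of the $t$-th term of the union bound for minimum-distance decoding is at most
$$2000+t\log_2(eM/t)-15000\log_2(\pi t)+1573.$$
This function is convex on $[1,2000]$ and is below $-4000$ at both endpoints. Message collisions have probability at most $K^2/M$. Hence some binary code serves 2000 users with $P_e<10^{-20}$.

Two questions remain open. Theorem 1 does not locate the exact energy of linear codes between $\Gamma(\kappa R_*)$ and $\Gamma(R_*)$. We also do not know whether Theorem 2 is tight for $d\ge2$, the case that matters when $n\gg k^2$.
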